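# On the Limits of Vehicle-to-Vehicle Hazard Signaling: What If a Trip Passes Three Hazard Sites?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vehicle-to-vehicle (V2V) warnings change how people drive, and therefore change the likelihood of the accidents they report. For one hazard site, Gould and Brown showed that this feedback has an essentially unique equilibrium, and that accidents are minimized by displaying every warning or none. We ask how far these conclusions extend when identical drivers follow fixed trips through several sites with independent accidents, choosing one driving style per trip. Uniqueness survives if trips pass at most two sites, or if warnings are absent or perfect. With three sites per trip, it fails for every partial adoption level and every warning rate strictly between 0 and 1, and computing an approximate equilibrium is PPAD-hard. This holds even when all sites share one smooth accident curve up to scale. Under imperfect detection, the accident frequency per site can approximate any nonnegative continuous function of the display probability below an explicit, sharp ceiling. Its minimum in an $n$-site network is NP-hard to approximate within $n^{1-\delta}$ for any $\delta>0$, and this exponent is optimal for concave curves.

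## I. Introduction

Drivers respond strategically to traffic information, sometimes to their own detriment [4]. Nevertheless, the outcome is often easy to predict. When road conditions are exogenous, routing games with differently informed drivers and a common prior have a convex potential and an essentially unique equilibrium [5].

Gould and Brown [1] introduced a model with *endogenous* hazards: reckless driving causes accidents, accidents cause warnings, and warnings affect recklessness. Their model is also well behaved. Its signaling equilibrium is essentially unique, and accident probability is single-peaked in the probability $\beta$ of displaying a warning. An administrator therefore only has to compare $\beta=0$ with $\beta=1$. Later work added false positives [2] and showed that an endpoint remains optimal under a revised consistency equation [3]. These works treat a single hazard, and [1] proposes networks as a next step.

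In this paper, we study how far the guarantees of [1] can be carried in that direction. We keep its drivers, costs and warning policy, and let a trip pass more than one hazard site. We add neither congestion nor route choice.

Theorem III.1 extends uniqueness to trips of two sites, and to all trips when warnings are absent or perfect. Theorem III.3 shows that these conditions are sharp under partial adoption. With three sites per trip and any intermediate warning rate, equilibria can be almost as far apart as feasible, and finding one is PPAD-hard. Theorem III.4 shows that, under imperfect detection, the only restriction on the approximate shape of a continuous accident curve $\beta\mapsto F$ is a ceiling inherited from [1]. It also shows that the minimum over this single parameter is NP-hard to approximate.

Related negative results are known when the instance has more freedom. Routing games with class-specific costs can have several equilibria [6] and are PPAD-hard [7]. Performative prediction with a freely chosen distribution shift is PPAD-hard [8], and designing general signals for routing games is NP-hard [9]. Here all drivers have the same costs, so any asymmetry must come from Bayes' rule. We borrow the method of simulating circuits by equilibria [10], the Pure-Circuit problem [11], McNaughton's theorem [12], and the familiar use of tent maps to create oscillations (see [13]). The new ingredients are the traffic gadgets, especially one in which risk compensation by unequipped drivers makes influence flow in only one direction.

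## II. Model and Performance Metrics

### A. Game Setup

There are $n$ hazard sites, joined by hazard-free roads. A *trip* $T$ is a nonempty set of sites, traveled by a continuum of drivers of mass $m_T>0$. Each driver is careful (C) or reckless (R) for the whole trip. The costs are those of [1], with $r>1$:

| | Some accident on the trip | No accident on the trip |
|---|---|---|
| Careful | $0$ | $1$ |
| Reckless | $r$ | $0$ |

An accident occurs at site $e$ with probability $P_e$, independently across sites. A fraction $y$ of the drivers on each trip have V2V. Each accident on their trip is, independently, detected with probability $q=q(y)$ and then displayed with probability $\beta$, before they choose an action. We call $s=\beta q$ the *warning rate*. There are no false warnings, so signaled drivers are careful.

A behavior profile $x=(\nu_T,\xi_T)_T$ lists the reckless fractions of non-V2V drivers and of unsignaled V2V drivers, respectively. The probability of seeing no warning on $T$, and the habitual reckless mass on $T$, are
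$$\sigma_T=\prod_{e\in T}(1-sP_e),\qquad d_T=m_T\big((1-y)\nu_T+y\sigma_T\xi_T\big).$$
Each site has a continuous, strictly increasing curve $p_e:[0,\infty)\to[0,1)$, and
$$P_e=p_e(d_e),\qquad d_e=\sum_{T\ni e}d_T. \tag{1}$$
With one site and unit mass, this is the game of [1].

Our lower bounds use a restricted class of games. Call $p:[0,\infty)\to[0,1)$ *regular* if it is continuously differentiable, $p(0)=0$, $p'>0$, and $p(d)\to1$ as $d\to\infty$. In a *$p$-network*, every trip has at most three sites, $p_e(d)=p(d/c_e)$ for a *capacity* $c_e>0$, and all masses and capacities are rational.

### B. Signaling Equilibrium

A profile is a *signaling equilibrium* if every action used by a group minimizes that group's expected cost. It is an *$\varepsilon$-equilibrium* if every action used is within $\varepsilon$ of the minimum.

Let $\log$ have base $1+1/r$, and define
$$V(P)=\log\frac1{1-P},\qquad W(P)=W_\beta(P)=\log\frac{1-sP}{1-P}.$$
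Write $v_e=V(P_e)$ and $w_e=W(P_e)$, and let $v(T)$ and $w(T)$ be their sums over $T$. By Bayes' rule, a driver believes that $T$ is accident-free with probability $(1+1/r)^{-h}$, where $h=v(T)$ for a non-V2V driver and $h=w(T)$ for an unsignaled V2V driver. The cost of R minus the cost of C is then $r\big(1-(1+1/r)^{1-h}\big)$.

Accordingly, call $T$ *$\eta$-stable* if
$$\begin{aligned}v(T)<1-\eta&\implies\nu_T=1,&\qquad v(T)>1+\eta&\implies\nu_T=0,\\ w(T)<1-\eta&\implies\xi_T=1,& w(T)>1+\eta&\implies\xi_T=0.\end{aligned}$$
Equilibria are exactly the profiles in which all trips are 0-stable. For each $\eta>0$ there is an $\varepsilon>0$, depending only on $\eta$ and $r$, such that all trips are $\eta$-stable in every $\varepsilon$-equilibrium.

We will repeatedly use the elementary relations
$$0\le W\le V,\qquad W'\ge1-s,\qquad \frac{W'(P)}{V'(P)}=\frac{1-s}{1-sP}\le1. \tag{2}$$
If $P>0$ and $0<s<1$, then $0<W(P)<V(P)$.

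**Proposition II.1.** *Every profile determines a unique solution of (1). If behavior is prescribed on any set of trips, it can be completed to a profile in which all other trips are 0-stable. In particular, an equilibrium exists.*

The proof is in Section IV.

### C. Research Objectives

We first ask when the equilibrium is *essentially unique*, meaning that all equilibria have the same vector $(P_e)$. We then ask how $\beta$ affects the accident frequency
$$F(x)=\frac1n\sum_eP_e,$$
which is the expected number of accidents per site.

One bound from [1] carries over. Let
$$H(\beta)=\frac1{1+r(1-\beta q)},\qquad \tau=\frac1{1+r},$$
so that $V(\tau)=1$ and, when $s<1$, $W(H(\beta))=1$. If $P_e>H(\beta)$ at equilibrium, then everyone passing $e$ is careful, and $P_e=p_e(0)$. Hence every equilibrium of a $p$-network satisfies
$$0\le F(x)\le H(\beta). \tag{3}$$

## III. Our Contributions

### A. Limits of Equilibrium Characterization

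**Theorem III.1.** *The equilibrium is essentially unique if $y=0$, if $\beta q\in\{0,1\}$, or if every trip has at most two sites.*

Three sites along one road already allow two equilibria.

**Example III.2.** Let $s=0.9$, $r=7/3$ and $y>0$. Drivers prefer R when their belief in an accident-free trip exceeds $0.7$. Give the trips $\{1,2\}$, $\{2,3\}$ and $\{1,2,3\}$ V2V masses $1$, $1$ and $1/5$. Consider the following two states.

| $(P_1,P_2,P_3)$ | Unsignaled belief, short trips | Unsignaled belief, long trip | $d_1=d_3$ | $d_2$ |
|---|---|---|---|---|
| $(0.1,0.8,0.1)$ | $0.706\ldots$ | $0.698\ldots$ | $0.2548$ | $0.5096$ |
| $(0.4,0.7,0.4)$ | $0.760\ldots$ | $0.712\ldots$ | $0.2671104$ | $0.5039104$ |

Non-V2V drivers are careful in both, and the last two columns give the exact loads under best responses. At each site, the larger load goes with the larger probability. Any strictly increasing curves through these points make both states equilibria.

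The example uses steep curves and special parameters. The next theorem shows that neither is needed.

**Theorem III.3.** *Fix $r>1$, $0<y<1$, $0<\beta q<1$, and a regular curve $p$.*

*(a) For every $\delta>0$, some $p$-network has equilibria $x$ and $x'$ with $F(x)<\delta$ and $F(x')>H(\beta)-\delta$.*

*(b) There is an $\varepsilon>0$, depending on the fixed data, such that finding an $\varepsilon$-equilibrium of a $p$-network is PPAD-hard. This holds even if masses and capacities come from a fixed finite set and each site lies on a bounded number of trips.*

Thus, under partial adoption, uniqueness holds on all networks *if and only if* warnings are absent or perfect. By (3), the gap in (a) cannot be widened. Both theorems are proved in Section IV.

### B. Limits of Information Design for Minimizing Accident Probability

The next result applies to all equilibria simultaneously, so no equilibrium selection rule avoids it.

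**Theorem III.4.** *Fix $r>1$, $0<y\le1$, $0<q<1$, a regular curve $p$, and $0<\delta<1$.*

*(a) Let $f:[0,1]\to\mathbb R$ be continuous with $0\le f\le H$. There is a $p$-network in which $|F(x)-f(\beta)|<\delta$ for every $\beta$ and every equilibrium $x$ at $\beta$.*

*(b) Given an $n$-site $p$-network and a rational $F_0>0$, it is NP-hard to distinguish the following cases:*

- *for some $\beta$, every equilibrium has $F\le F_0$;*
- *for every $\beta$, every equilibrium has $F>n^{1-\delta}F_0$.*

For instance, accidents can be nearly eliminated at one prescribed interior value of $\beta$, while staying near the ceiling (3) outside a small neighborhood of it.

We prove this in three steps. A single trip acts as an arithmetic gate. Gates of decreasing mass can be composed into circuits. Finally, one lightly used site supplies a circuit with a measurement of $\beta$. Unlike Theorem III.3(b), this construction uses masses of exponentially different sizes.

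Fix an upper bound $\bar s<1$ on $s$, taking $\bar s=q$ for Theorem III.4 and $\bar s=\beta q$ for Theorem III.3. Put $\bar H=1/(1+r(1-\bar s))$, and fix a rational $\rho$ with
$$p\big(\rho y(1-\bar s\bar H)^3\big)\ge\bar H. \tag{4}$$
Let $I$ be a set of one or two existing sites. A *gate* of mass $M$ on $I$ consists of a new site $g$ of capacity $M/\rho$ and a trip $I\cup\{g\}$ of mass $M$.

**Lemma III.5.** *There is a constant $K_0>0$ with the following property. If a gate's trip is $\eta$-stable, and the other trips through $g$ have total mass at most $\lambda M$ with $0<\lambda\le1$, then*
$$1-w(I)-\eta\ \le\ w_g\ \le\ \max\{1-w(I)+\eta,\ K_0\lambda\}.$$

*Proof.* Let $T=I\cup\{g\}$. Suppose $w(T)<1-\eta$. Then $\xi_T=1$, and every site on $T$ has $P_e<\bar H$. Hence $\sigma_T\ge(1-\bar s\bar H)^3$, and (4) gives $P_g\ge\bar H$. This contradiction proves the lower bound.

If $w(T)\le1+\eta$, the upper bound holds. Otherwise $v(T)\ge w(T)>1+\eta$, so $d_T=0$ and $w_g\le V(p(\rho\lambda))$. Take $K_0$ to be a Lipschitz constant of $\lambda\mapsto V(p(\rho\lambda))$ on $[0,1]$. ∎

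A *circuit* is a sequence of $N$ gates, each reading input sites or earlier gates. The *ideal value* of an input site $e$ is $w_e$. The ideal value of a gate is $\max\{0,1-\Sigma\}$, where $\Sigma$ is the sum of the ideal values it reads. These values are $2^N$-Lipschitz functions of the inputs in the maximum norm.

To *install* a circuit with parameters $M>0$ and $0<\lambda\le1$, give gate $j$ the mass $M(\lambda/2)^j$. The total added mass is at most $M$.

**Lemma III.6.** *Suppose the trips of an installed circuit are $\eta$-stable, and all further trips through its gate sites have total mass at most $M(\lambda/2)^{N+1}$. Then every $w_g$ is within $2^N(\eta+K_0\lambda)$ of its ideal value. If all ideal gate values are at least $K_0\lambda$, the bound improves to $2^N\eta$.*

*Proof.* Summing a geometric series shows that Lemma III.5 applies to each gate. Let $E_j$ be the largest error among the first $j$ gates, with $E_0=0$. That lemma and $w_g\ge0$ give $E_j\le2E_{j-1}+\eta+K_0\lambda$. Under the additional hypothesis, $K_0\lambda$ never exceeds the ideal value, so $E_j\le2E_{j-1}+\eta$. Solving these recursions gives both claims. ∎

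On $[0,1]$, a one-input gate computes the negation $\neg a=1-a$, and two negations make a copy. A two-input gate followed by a negation computes $a\oplus b=\min\{1,a+b\}$. Hence $\max\{a,b\}=\neg(\neg a\oplus b)\oplus b$, and dually $\min\{a,b\}$, have circuits of constant size.

Call a function $[0,1]\to[0,1]$ *integral* if it is continuous and has finitely many affine pieces, all with integer coefficients. McNaughton [12] proved that every such function is a composition of $\neg$ and $\oplus$. It therefore has a circuit. We write $\langle t\rangle=\min\{1,\max\{0,t\}\}$.

**Lemma III.7.** *Under the hypotheses of Theorem III.4, let $0<\zeta\le1$. There are a site $e_0$ with a one-site trip, a constant $K_1$, and a continuous, strictly decreasing function $z:[0,1]\to(0,\zeta)$ with the following property. If the other trips through $e_0$ have total mass at most $M\le1$, then $|w_{e_0}-z(\beta)|\le K_1M$ in every equilibrium at every $\beta$.*

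*Proof.* Choose a rational $\theta>0$ with $V(p(2\theta))<\zeta$. Give the trip mass 1 and the site capacity $1/\theta$. Then $w_{e_0}\le v_{e_0}<1$, so all unwarned drivers on this trip are reckless. Thus
$$P_{e_0}=p\big(\theta(1-ysP_{e_0}+t)\big)\quad\text{for some }t\in[0,M].$$
Let $P^\circ(\beta)$ be the unique solution for $t=0$. It is positive, continuous and nonincreasing in $\beta$. By monotonicity,
$$P^\circ\le P_{e_0}\le p\big(\theta(1-ysP^\circ+M)\big)=P^\circ+O(M),$$
uniformly in $\beta$. Set $z(\beta)=W_\beta(P^\circ(\beta))$. This is strictly decreasing, because $W_\beta(P)$ increases in $P$ and strictly decreases in $\beta$ when $P>0$. By (2), it lies in $(0,\zeta)$ and the error bound holds. ∎

**Proof of Theorem III.4.** Suppose we install an $N$-gate circuit whose only input is $e_0$. By Lemmas III.6 and III.7, at every equilibrium each $w_g$ is within
$$2^N(K_0\lambda+K_1M) \tag{5}$$
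of the value that the circuit computes from the input $z(\beta)$.

*(a)* Let $J=[z(1),z(0)]\subset(0,\zeta)$. Define the continuous function $\psi:J\to[0,1]$ by $\psi(z(\beta))=W_\beta(f(\beta))$. We first approximate $\psi$ by an integral function.

Let $L$ be a large integer. For each integer $j$ such that $[j/L,(j+1)/L]$ meets $J$, choose $t_j$ in the intersection, and put
$$k_j=\lfloor\psi(t_j)/t_j\rfloor,\qquad \chi_j(t)=\big\langle\min\{Lt-j+1,\ j+2-Lt\}\big\rangle.$$
The function $\phi(t)=\max_j\min\{\chi_j(t),k_jt\}$ is integral.

If $t\in J$ and $\chi_j(t)>0$, then $|t-t_j|\le2/L$. Moreover, $|k_jt_j-\psi(t_j)|<\zeta$ and $k_j\le1/z(1)$. By uniform continuity, $|k_jt-\psi(t)|\le2\zeta$ once $L$ is large. Every $t\in J$ has $\chi_j(t)=1$ for some $j$, so $|\phi-\psi|\le2\zeta$ on $J$.

Take a circuit for $1-\phi$ with $N_0$ gates, and append $k$ negations, all reading its output. Choose $\lambda$ and $M$ so that (5) is at most $\zeta$. Each appended site then has $|w_e-W_\beta(f(\beta))|\le3\zeta$. By (2),
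$$|F(x)-f(\beta)|\le\frac{3\zeta}{1-q}+\frac{N_0+1}{k}.$$
Choose first $\zeta$ small and then $k$ large.

*(b)* We reduce from 3-SAT. Take $\zeta=1$, which fixes the interval $J$. The tent map $\Lambda(t)=\min\{2t,2-2t\}$ is integral. Since $J$ contains a dyadic interval, some fixed iterate $\Lambda^{j_0}$ maps $J$ onto $[0,1]$.

For an input $t$, let $a_1=\Lambda^{j_0}(t)$ and $a_{i+1}=\Lambda^2(a_i)$. Give the $i$th variable the value $\langle4a_i-2\rangle$, and give its negation the value $\langle2-4a_i\rangle$. Let $\phi(t)$ be the minimum, over clauses, of the largest literal value in the clause. It has a circuit whose size $N_0$ is linear in the size of the formula.

Suppose the formula is unsatisfiable. The assignment "variable $i$ is true if and only if $a_i>1/2$" falsifies a clause, and all literals of that clause have value 0. Hence $\phi\equiv0$.

Suppose instead that it is satisfiable. The map $\Lambda^2$ sends each of $[0,1/4]$ and $[3/4,1]$ onto $[0,1]$. Working backward from the last variable, we can place each $a_i$ in whichever of these intervals a satisfying assignment requires. Hence $\phi(z(\beta))=1$ for some $\beta$.

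Append $k=(N_0+2)^L$ negations of $\phi$, where $L$ is a constant, so that $n=1+N_0+k\le2k$. Take $\lambda=M=2^{-O(n)}$ so that (5) is at most $(1-q)/n$. All masses and capacities have $O(n^2)$ bits.

In the satisfiable case, at the value of $\beta$ just found, (2) gives $P_e\le1/n$ at each appended site. Thus $F\le F_0:=(N_0+2)/n$. In the unsatisfiable case, each appended site has $v_e\ge w_e\ge1/2$ at every $\beta$. Thus
$$F/F_0\ge V^{-1}(1/2)\,k^{1-1/L},$$
which exceeds $n^{1-\delta}$ if the constant $L$ is large enough. ∎

For concave curves, an arbitrary choice of $\beta$ already matches this exponent.

**Proposition III.8.** *If $p$ is regular and concave, then any two equilibria $x,x'$ of a $p$-network, at possibly different values of $\beta$, satisfy $F(x')\le(1+r)nF(x)$.*

*Proof.* The claim is immediate if $nF(x)\ge\tau$. Otherwise every trip has accident probability below $\tau<1/2$ under $x$. Then $\nu_T=\xi_T=1$ and $\sigma_T\ge1/2$, so $d_e\ge d'_e/2$ at every site. Concavity gives $P'_e\le2P_e$. ∎

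### C. Linear Accident Curves

Liu, Brown and Paarporn [3] argue that the accident curve should be applied before averaging. In our setting, this replaces (1) by $P_e=\mathbb E[p_e(D_e)]$, where $D_e$ is the realized reckless mass at $e$. The two equations agree when $p_e$ is linear on all possible loads.

**Proposition III.9.** *Suppose $y(1-\bar s\bar H)^3>\bar H$. For a suitable regular $p$, the networks in Theorems III.3 and III.4 can be chosen so that every $p_e$ is linear up to the total mass passing $e$. Their conclusions then hold under either consistency equation.*

For fixed $y$ and $\bar s$, the hypothesis holds for all large $r$. It also holds for the parameters $y=0.7$, $q=0.63$, $r=20$ used in [1]. The proof is at the end of Section IV.

## IV. Proofs of the Equilibrium Results

We write $\Delta$ for the difference between an unprimed and a primed state. For any numbers $u_e$, exchanging the order of summation gives the usual identity from traffic equilibrium theory:
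$$\sum_eu_e\,\Delta d_e=\sum_Tu(T)\,\Delta d_T,\qquad u(T)=\sum_{e\in T}u_e. \tag{6}$$
If each $u_e$ has the sign of $\Delta P_e$, the left side is positive unless $\Delta P=0$.

**Proof of Proposition II.1.** For fixed $x$, Brouwer's theorem gives a solution of (1). If $s=0$, the solution is explicit. If $s>0$, compare two solutions using $u_e=-\Delta\ln(1-sP_e)$. Then $u(T)=-\Delta\ln\sigma_T$, so $u(T)\Delta d_T\le0$. By (6), $\Delta P=0$.

The solution is continuous in $x$, since its graph is closed and its values lie in a compact subset of $[0,1)^n$. Now apply Brouwer's theorem, on the unprescribed trips, to
$$(\nu_T,\xi_T)\mapsto\big(\langle\nu_T+1-v(T)\rangle,\ \langle\xi_T+1-w(T)\rangle\big).$$
At a fixed point, these trips are 0-stable. ∎

**Proof of Theorem III.1.** Compare two equilibria. Stability implies that $\Delta v(T)>0$ forces $\Delta\nu_T\le0$, and that $\Delta w(T)>0$ forces $\Delta\xi_T\le0$.

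If $y=0$, then $d_T=m_T\nu_T$. If $s=0$, then $w=v$ and $\sigma_T=1$. If $s=1$, then $\xi_T=1$ and $\sigma_T=(1+1/r)^{-v(T)}$. In each case $\Delta v(T)\Delta d_T\le0$, and (6) with $u_e=\Delta v_e$ gives $\Delta P=0$.

Now let $s<1$, suppose all trips have at most two sites, and take $u_e=\operatorname{sgn}\Delta P_e$. If $u(T)>0$, then $\Delta P_e\ge0$ throughout $T$, with at least one strict inequality. Hence $\Delta v(T)>0$, $\Delta w(T)>0$ and $\Delta\sigma_T\le0$, which give $\Delta d_T\le0$. The case $u(T)<0$ is symmetric. Again (6) gives $\Delta P=0$. ∎

From here on, fix the data of Theorem III.3. Our circuits only let heavier trips control lighter ones, so they cannot form a loop. To close a loop, we need a light trip to control a heavy one.

A *relay* consists of the following:

- sites $b$ and $b'$ with capacities 1 and 2;
- a trip $B=\{b,b'\}$ of mass $m_B$;
- a gate of mass $m_R$ on $\{b,b'\}$, whose site we call $o$;
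- a *control trip* $U=\{a,b\}$ of small mass $m$, where $a$ is a site outside the relay.

No other trip passes $b$ or $b'$. The non-V2V drivers on $B$ will hold $v_b+v_{b'}$ at 1, and in doing so they cancel whatever load the heavy gate adds. The control trip moves risk from $b'$ to $b$. Since $W$ is a nonlinear function of $V$, this changes $w_b+w_{b'}$, and the gate responds.

In what follows, $o(m)$ denotes an error of smaller order as $m\to0$, uniformly over the profiles considered. The letter $o$ as a subscript denotes the relay's output site.

**Lemma IV.1.** *There are positive rationals $m_B,m_R,\lambda_0$, constants $\gamma,\kappa>0$, and $w_b^*,w_o^*\in(0,1)$ with the following property. Suppose $B$ and the gate's trip are $m^2$-stable, and the other trips through $o$ have total mass at most $\lambda_0m_R$. Then*
$$w_o=w_o^*-\kappa d_U+o(m),\qquad |w_b-w_b^*|\le\gamma m+o(m).$$

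*Proof.* Let $X$ be the combined reckless mass of $B$ and the gate's trip, and let $t=d_U\in[0,m]$. Then $P_b=p(X+t)$ and $P_{b'}=p(X/2)$. Thus $v(B)$ has a positive derivative in $X$, and $\sigma_B=\sigma(X,t)$ decreases in $X$.

For small $t$, the equation $v(B)=1$ has a unique solution $X(t)>0$, which is continuously differentiable. Mark values at $(X(0),0)$ with a star. Since $y<1$, we can choose $m_B$ and then $m_R$ so that
$$m_By\sigma^*+m_R<X^*<m_B(1-y+y\sigma^*). \tag{7}$$
For small $m$, these inequalities remain true with $X(t)$ and $\sigma(X(t),t)$ in place of $X^*$ and $\sigma^*$.

If $v(B)>1+m^2$, then $X>X(t)$ and $\nu_B=0$. This gives the contradiction
$$X\le m_By\,\sigma(X(t),t)+m_R<X(t).$$
If $v(B)<1-m^2$, then $X<X(t)$ and $\nu_B=\xi_B=1$. This gives the contradiction
$$X\ge m_B\big(1-y+y\,\sigma(X(t),t)\big)>X(t).$$
Therefore $|v(B)-1|\le m^2$, and so $X=X(t)+O(m^2)$.

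Let $\alpha,\alpha'>0$ be the derivatives of $V(p(X))$ and $V(p(X/2))$ at $X^*$. Then $X'(0)=-\alpha/(\alpha+\alpha')$. With $\gamma=\alpha\alpha'/(\alpha+\alpha')$, we obtain
$$v_b=v_b^*+\gamma t+o(m),\qquad v_{b'}=v_{b'}^*-\gamma t+o(m).$$
By (2), the bound on $w_b$ follows, and $w(B)=w^*(B)+\kappa t+o(m)$, where
$$\kappa=\gamma(1-s)\left(\frac1{1-sP_b^*}-\frac1{1-sP_{b'}^*}\right).$$
This is positive because $P_b^*>P_{b'}^*$ and $0<s<1$.

Finally, $0<w^*(B)<v^*(B)=1$. Put $w_o^*=1-w^*(B)$, choose $\lambda_0\le1$ with $K_0\lambda_0<w_o^*/2$, and apply Lemma III.5. ∎

Note that $\kappa$ vanishes at $s=0$ and $s=1$, in agreement with Theorem III.1. Next we construct constants and linear amplifiers.

**Lemma IV.2.** *Let $\omega\in(0,1)$ and $\zeta>0$. There are a site $e$, a one-site trip through it, and $\eta>0$ such that $|w_e-\omega|<\zeta$ whenever this trip is $\eta$-stable and the other trips through $e$ have total mass at most 1. The mass and capacity are rational.*

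*Proof.* Choose $[P_-,P_+]\subset(0,H(\beta))\setminus\{\tau\}$, with $P_-<P_+$, on which $|W-\omega|<\zeta$. The function
$$G(P)=y(1-sP)+(1-y)\mathbf 1[P<\tau]$$
is positive and decreasing. We can therefore choose a rational $\theta$, and then a large rational $M_0$, such that
$$p^{-1}(P_-)<\theta G(P_-),\qquad \theta\big(G(P_+)+1/M_0\big)<p^{-1}(P_+).$$
Give the trip mass $M_0$ and the site capacity $M_0/\theta$, and let $\eta$ be small.

If $P_e\le P_-$, stability makes the trip's reckless mass at least $M_0G(P_-)$, which implies $P_e>P_-$. If $P_e\ge P_+$, that mass is at most $M_0G(P_+)$, which implies $P_e<P_+$. Both cases are contradictory, so $P_-<P_e<P_+$. ∎

**Lemma IV.3.** *Let $k_i$ be finitely many integers, and let $\omega_i,\omega\in(0,1)$. There is a circuit, with additional constant inputs in $(0,1)$, that maps inputs $\omega_i+t_i$ to $\omega+\sum_ik_it_i$ for all small $t_i$. All its ideal gate values are positive at $t=0$.*

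*Proof.* Say that the value $h+t$ has *base* $h\in(0,1)$ and *deviation* $t$. A one-input gate negates the deviation and keeps the base in $(0,1)$.

For $0<h'<1-h$, a gate whose other input is the constant $1-h-h'$ changes the base to $h'$ and negates the deviation. Two such gates, with a small intermediate base, copy a deviation to any desired base.

Finally, a gate on two values of base $1/3$ has base $1/3$, and its deviation is minus the sum of theirs. These operations produce every integer combination at every base. ∎

We now assemble the gadgets. Fix a finite list of affine forms with integer coefficients, each in at most two variables. A *system* has variables $\xi_j\in[0,1]$ and assigns to each $j$ a form $\ell_j(\xi)=\ell_{j0}+\sum_i\ell_{ji}\xi_i$ from the list. We require that each variable appear in at most two of the assigned forms.

**Lemma IV.4.** *There are constants $\eta,\Gamma,M_1>0$ such that every system can be converted in polynomial time into a $p$-network with control trips $U_j$ and sites $o_j$ as follows. Suppose all trips other than the $U_j$ are $\eta$-stable. Then $v(U_j)>1+\eta$ and $w_{o_j}\in(0,1)$ for all $j$. If also every $\nu_{U_j}=0$, then, with $\xi_j=\xi_{U_j}$,*
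$$\ell_j(\xi)\ge1\implies w(U_j)<1-\eta,\qquad \ell_j(\xi)\le-1\implies w(U_j)>1+\eta, \tag{8}$$
$$|w_{o_j}-(w_o^*-\Gamma\xi_j)|\le\Gamma/4. \tag{9}$$
*The masses and capacities come from a fixed finite set, and each site lies on a bounded number of trips. The conclusions about profiles remain true after adding trips of total mass at most $M_1$ that pass only the sites $o_j$ and new sites.*

*Proof.* Let $P_a^*=W^{-1}(1-w_b^*)$ and $\mu=y(1-sP_a^*)(1-sP_b^*)>0$. Fix an integer $K\ge2\gamma/(\kappa\mu)$. Put $\Gamma=\kappa\mu m$, where the rational $m$ will be chosen later.

*Construction.* For each $j$, create a relay with output $o_j$ and control trip $U_j=\{a_j,b_j\}$. Let $a_j$ be the output of a circuit from Lemma IV.3, with output base $1-w_b^*$ and the following variable inputs:

- the site $o_i$ for each variable $\xi_i$ in $\ell_j$, with base $w_o^*$ and coefficient $K\ell_{ji}$;
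- one site held at $1/2+\Gamma$, with base $1/2$ and coefficient $-K\ell_{j0}$.

Supply this last input, and all constant inputs, by separate copies of Lemma IV.2 with accuracy $m^2$.

Only finitely many circuits occur, and they do not depend on $m$. Install them with fixed rationals $\lambda$ and $M$, where $K_0\lambda$ is less than half of every gate's base and $M\le\min\{1,\lambda_0m_R/4\}$. Set $M_1=\lambda_0m_R/2$. The load condition of Lemma IV.1 then holds, and that of Lemma III.6 holds for small $m$. Take $\eta\le m^2$ small enough for all uses of Lemma IV.2.

*Analysis.* By Lemmas IV.1 and IV.2, every circuit input is within $O(m)$ of its base. For small $m$, the second bound of Lemma III.6 therefore applies, and
$$w_{a_j}=1-w_b^*-K\Big(\ell_{j0}\Gamma+\kappa\sum_i\ell_{ji}d_{U_i}\Big)+o(m). \tag{10}$$
In particular, $P_{a_j}\to P_a^*$ and $P_{b_j}\to P_b^*$ as $m\to0$. Hence $y\sigma_{U_j}\to\mu$, and
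$$v(U_j)\to V(P_a^*)+V(P_b^*)>W(P_a^*)+W(P_b^*)=1.$$
Also $w_{o_j}\to w_o^*\in(0,1)$. This proves the first two claims.

If every $\nu_{U_i}=0$, then $\kappa d_{U_i}=\Gamma\xi_i+o(m)$. Lemma IV.1 now gives (9). Together with (10), it also gives
$$\big|w(U_j)-1+K\Gamma\ell_j(\xi)\big|\le\gamma m+o(m).$$
Since $K\Gamma\ge2\gamma m$ and $\eta\le m^2$, this proves (8) for small $m$.

No error bound depends on the size of the system. We may therefore fix $m$, then the constant sites, and then $\eta$, once for all systems. The network consists of copies of finitely many fixed gadgets. ∎

**Proof of Theorem III.3.** *(a)* Use the one-variable system $\ell(\xi)=2\xi-1$. Choose integers $L>0$ and $j$ so that the integral function $\phi(t)=\langle Lt-j\rangle$ is 0 for $t\le w_o^*-3\Gamma/4$ and 1 for $t\ge w_o^*-\Gamma/4$. Attach to $o$ a circuit for $\phi$, followed by $k$ negations that all read its output. Install it with $M\le M_1$.

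For $i\in\{0,1\}$, prescribe $(\nu_U,\xi_U)=(0,i)$ and complete the profile by Proposition II.1. Lemma IV.4 shows that $U$ is also 0-stable, so both profiles are equilibria.

By (9) and Lemma III.6, the $k$ appended sites have $w_e\to i$ as the parameter $\lambda$ of this last circuit tends to 0. Their accident probabilities thus approach $0$ in one equilibrium and $H(\beta)$ in the other. The number of remaining sites does not depend on $k$. Choose first $k$ large and then $\lambda$ small.

*(b)* A Pure-Circuit instance is a set of nodes, each the output of exactly one gate, with cycles allowed. One must assign values in $\{0,1,\bot\}$ subject to these rules:

- NOT outputs the opposite bit if its input is a bit.
- NOR outputs 1 if both inputs are 0, and outputs 0 if either input is 1.
- PURIFY has one input and two outputs. At least one output is a bit, and both equal the input if the input is a bit.

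This problem is PPAD-complete even if each node is the input of exactly one gate [11, Corollary 2.3].

Create a variable for each node. For gates with input $i$, and second input $i'$ where applicable, assign these forms to the outputs:
$$\text{NOT: }1-2\xi_i,\qquad \text{NOR: }1-2\xi_i-2\xi_{i'},\qquad \text{PURIFY: }4\xi_i-1\ \text{ and }\ 4\xi_i-3.$$
Each variable appears in at most two forms, so Lemma IV.4 applies. Choose $\varepsilon$ so that all trips are $\eta$-stable in every $\varepsilon$-equilibrium.

In such a profile, $v(U_j)>1+\eta$ forces $\nu_{U_j}=0$. By (8), $\ell_j\ge1$ then forces $\xi_j=1$, and $\ell_j\le-1$ forces $\xi_j=0$. Read every $\xi_j\in(0,1)$ as $\bot$. The NOT and NOR rules follow directly, as does the PURIFY rule for a bit input. For an arbitrary input, the first PURIFY output is 1 if $\xi_i\ge1/2$, and the second is 0 if $\xi_i\le1/2$. Every $\varepsilon$-equilibrium therefore solves the instance. ∎

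**Proof of Proposition III.9.** Choose $\varrho<1$ larger than both $1/r$ and $\bar H/\big(y(1-\bar s\bar H)^3\big)$. Let $p$ be a regular curve with $p(d)=d$ on $[0,\varrho]$. It suffices to keep the ratio of total mass to capacity below $\varrho$ at every site. There are four kinds of site.

- At a gate, the ratio is at most $\rho(1+\lambda)$. Condition (4) allows $\rho<\varrho$, and every $\lambda$, including $\lambda_0$, may be decreased.
- At $e_0$, the ratio is at most $2\theta<\tau<\varrho$.
- In Lemma IV.2, the ratio is at most $\theta(1+1/M_0)<P_+/G(P_+)\le\bar H/\big(y(1-\bar s\bar H)\big)<\varrho$.
- At $b$ and $b'$, the ratio is at most $m_B+m_R+m$. Since $X^*<\tau$ and $\sigma^*\ge1-\tau$, condition (7) allows $m_B<\tau/(1-\tau)=1/r$. The masses $m_R$ and $m$ may then be taken arbitrarily small. ∎

## V. Conclusion

For fixed trips through independent hazard sites, the uniqueness theorem of [1] extends to two sites per trip and fails at three. Under partial adoption, every warning rate strictly between 0 and 1 permits widely separated equilibria and makes equilibrium computation PPAD-hard. Under imperfect detection, accident frequency can approximate any nonnegative continuous curve below the ceiling $H$, and its minimum is hard to approximate.

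These are worst-case constructions. It remains open whether they can be realized along a single highway, whether Theorem III.4(b) holds with comparable traffic at all sites, and which accident curves restore uniqueness under full adoption.
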